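# Subsampling Rademacher Observations Is Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from *Rademacher observations* (rados), the $2^m$ subset sums of $m$ signed examples, rests on identities between losses over examples and losses over *all* rados. In practice, only $n\ll 2^m$ random rados are used. We ask what is then being fitted.

We first show that the logistic loss over examples governs the 0/1 loss over rados, with no dependence on $m$. If a classifier errs on a fraction $p$ of the rados and, at its best scale, improves the total logistic loss by $g$, then $p\le e^{-g}\le (e+o(1))\,p\log_2(1/p)$ as $p\to0$. The constant $e$ is optimal. This is a dimension-free converse to Chernoff's bound for arbitrary Rademacher sums. Second, we deduce that the 0/1, hinge, ramp and sigmoid rado losses all lead to logistic regression, up to a logarithmic error. Finally, we show that a maximum-margin classifier on $n$ random rados solves a *regularized* logistic regression over the examples. Its regularization parameter is its own margin, and this is the point of the regularization path where the regularized loss has improved by $\log n$. In dimension $d$, both statements hold up to $O(\log d+\log\log n)$, for every dataset and every norm.

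## 1 Introduction

Nock, Patrini and Friedman (2015) observed that the logistic loss of a linear classifier is an increasing function of its exponential loss over the subset sums of the signed examples, which they called rados. Nock (2015; 2016) found more such pairs of losses, showed that regularizing the example loss amounts to translating the rados, and derived a boosting algorithm for the translated rados.

Two things are missing from this picture. The first is the 0/1 loss: none of these identities tells how many rados a classifier gets wrong. The second is subsampling. The identities need all rados, while the algorithms use a few random ones. The bound that links the two (Nock, 2015, §3) carries the ratio of the largest term of the exponential loss to its mean, which is typically exponential in $m$. The difficulty is real, since a small sample of rados can be linearly separable when the examples are far from separable. We address both points, in three contributions.

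Our first contribution is a sharp comparison between the 0/1 rado loss and the logistic loss, or equivalently between the tail of a Rademacher sum and its Chernoff bound. Montgomery-Smith (1990) determines such tails up to constants in the threshold and in the exponent. Finer estimates come from the study of random 0/1-polytopes (Dyer et al., 1992; Bárány & Pór, 2001). There, Gatzouras et al. (2005, Theorem 3.9) lose a factor $m^3$ inside a small central subcube, and Brazitikos & Pafis (2026) explain why the boundary of the cube needs separate care. Factors polynomial in $m$ also appear in recent work on counting knapsack solutions (Chen et al., 2026).

We remove $m$ altogether, for all weights and thresholds, and find the optimal leading constant. Dimension-free comparisons of this precision were known for log-concave laws (Brazitikos & Chasapis, 2024), and $e\,p\log(1/p)$ is familiar from the calibration of $p$-values (Sellke et al., 2001). For Rademacher sums, which can be far from log-concave, the logarithm turns out to be binary.

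Second, we show that any rado loss lying between the 0/1 loss and an exponential is a proxy for the logistic loss, with or without regularization. Convexity is not needed.

Third, we identify the effect of subsampling. A sample of $n$ rados has a margin $\gamma_n$, and learning from it with regularization parameter $\omega$ amounts to logistic regression with parameter $\max\{\omega,\gamma_n\}$. We also locate the sample size at which the weak learning assumption fails. That a sample of size $n$ only sees exponential tilts of relative entropy up to $\log n$ is a known principle (Derrida, 1981; Dyer et al., 1992; Chatterjee & Diaconis, 2018). What we add is a statement about the learned classifier, for every dataset, with an error doubly logarithmic in $n$. Removing $m$ is essential here. The experiments of Nock (2015) use $n\le m$, and an error of $\log m$ would erase a signal of $\log n$.

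The three contributions occupy §2, §3 and §4, and §5 concludes. Proofs are in the Appendix.

## 2 Logistic gains and 0/1 rado losses

We begin without classifiers, with a vector of margins $z\in\mathbb R^m$ and a threshold $t\in\mathbb R$. Let $I$ be a uniformly random subset of $[m]=\{1,\dots,m\}$, and let $z_I=\sum_{i\in I}z_i$. Logarithms are natural unless a base is shown. The basic identity between rado and example losses is
$$
\mathbb E\, e^{t-z_I}=2^{-m}\exp\Big(t+\sum_{i}\log(1+e^{-z_i})\Big). \tag{1}
$$

**Definition 1.** The *0/1 rado loss* and the *logistic gain* of $(z,t)$ are
$$
p=\mathbb P[z_I\le t],\qquad g=m\log 2-\inf_{\lambda\ge0}\Big\{\lambda t+\sum_i\log(1+e^{-\lambda z_i})\Big\}.
$$

By (1), $e^{-g}=\inf_{\lambda\ge0}\mathbb E\,e^{\lambda(t-z_I)}$ is Chernoff's bound on $p$. Hence $p\le e^{-g}$, and $p>0$ iff $g<\infty$. Our first step is the exact worst case for fixed $m$.

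**Lemma 2.** *For all $z\in\mathbb R^m$ and $t\in\mathbb R$,*
$$
e^{-g}\le\kappa_m\, p,\qquad \kappa_m=\min_{0<u\le1}\frac{(1+u)^m}{u}\le 1+em .
$$
*The constant is optimal. For $m\ge2$, it equals $m^m/(m-1)^{m-1}$.*

(Proof in Appendix, Subsection A.1) The main inequality replaces the number of examples by the gain, measured in bits.

**Theorem 3.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $m$, $z$ and $t$ with $p>0$,*
$$
1\le\frac{e^{-g}}{p}\le (e+\varepsilon)\frac{g}{\log 2}+C_\varepsilon .
$$
*The coefficient $e$ cannot be lowered, even if $t=0$.*

(Proof in Appendix, Subsection A.2) Since $g\le\log(1/p)$, this gives $e^{-g}\le(e+o(1))\,p\log_2(1/p)$ as $p\to0$, uniformly in $m$, $z$ and $t$. Below we only use that, for an absolute constant $C\ge1$,
$$
p\le e^{-g}\le C(1+g)\,p. \tag{2}
$$

No continuous surrogate can do much better. For $z=(1,\dots,1)$, the loss $p$ jumps at $t=1$ from $2^{-m}$ to $(m+1)2^{-m}$. As $t\uparrow1$, any continuous upper bound on $p$ therefore overshoots by a factor of at least $1+\log_2(1/p)$ in the limit. The logistic loss is asymptotically within a factor $e$ of this.

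## 3 Learning with (all) regularized rados

The learner now has examples $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, with edge vectors $a_i=y_ix_i$. A random rado is $\pi=\sum_{i\in I}a_i$. Fix a norm $\Omega$, such as the lasso, $\ell_\infty$ or SLOPE norm, and let $\Omega^\star$ be its dual. For $\omega\ge0$, define
$$
L_\omega(\theta)=\sum_i\log\big(1+e^{-\theta^\top a_i}\big)+\omega\,\Omega(\theta),\qquad G(\omega)=m\log2-\inf_\theta L_\omega(\theta).
$$
Thus $G(\omega)$ is what regularized logistic regression gains over the zero classifier. It is convex and nonincreasing in $\omega$, and vanishes for large $\omega$.

Let $p_\omega(\theta)$ and $g_\omega(\theta)$ be the quantities of Definition 1 for $z_i=\theta^\top a_i$ and $t=\omega\Omega(\theta)$. Then $p_\omega(\theta)$ is the error of $\theta$ on the regularized rados $\pi-\omega\Omega(\theta)\theta/\|\theta\|_2^2$ of Nock (2015), with ties counted as errors. It is positive, because of the empty rado. We measure a classifier by its logistic *regret* at its best scale,
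$$
r_\omega(\theta)=G(\omega)-g_\omega(\theta)=\inf_{\lambda\ge0}L_\omega(\lambda\theta)-\inf L_\omega .
$$
This is a total over the $m$ examples, not an average.

**Definition 4.** A function $\psi$ is *admissible* if $\mathbf 1_{x\le0}\le\psi(x)\le e^{-cx}$ for some $c>0$ and all $x$. Its regularized rado loss is $\ell_\psi(\theta)=\mathbb E\,\psi(\theta^\top\pi-\omega\Omega(\theta))$.

| Loss | $\psi(x)$ | $c$ |
|---|---|---|
| 0/1 | $\mathbf 1_{x\le0}$ | $1$ |
| Exponential | $e^{-x}$ | $1$ |
| Hinge | $\max\{0,1-x\}$ | $1$ |
| Ramp | $\min\{1,\max\{0,1-x\}\}$ | $1$ |
| Sigmoid | $2/(1+e^x)$ | $1/2$ |

*Table 1: Some admissible losses.*

**Corollary 5.** *Let $\psi$ be admissible, and write $G=G(\omega)$. Then*
$$
\frac{e^{-G}}{C(1+G)}\le\inf\ell_\psi\le e^{-G}.
$$
*If $\ell_\psi(\theta)\le B\inf\ell_\psi$, then $r_\omega(\theta)\le\log(BC(1+G))$. Conversely, any minimizer $\theta^*$ of $L_\omega$ satisfies $p_\omega(\theta^*)\le C(1+G)\min_\theta p_\omega(\theta)$.*

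(Proof in Appendix, Subsection A.3) By Lemma 2, the factor $C(1+G)$ may also be replaced by $\kappa_m$. A classifier that misclassifies the fewest rados thus has, after rescaling, an average logistic loss within $\log(1+em)/m$ of the optimum, in any dimension.

## 4 Boosting with (subsampled) rados

Let $\pi_1,\dots,\pi_n$ be independent random rados, and let $\ell_{\psi,n}$ be the sample average corresponding to $\ell_\psi$. The *margin* of the sample is
$$
\gamma_n=\max_{\Omega(\theta)\le1}\min_j\theta^\top\pi_j=\min\big\{\Omega^\star(x):x\in\operatorname{conv}(\pi_1,\dots,\pi_n)\big\}, \tag{3}
$$
where the equality is the minimax theorem. A maximizer in (3) is a *maximum-margin classifier*. For the lasso norm, $\gamma_n$ is the largest unnormalized edge that a weak learner choosing features can guarantee against all weightings of the sample.

The margin separates two regimes. If $\gamma_n\le\omega$, every classifier has $\ell_{\psi,n}\ge1/n$. If $\gamma_n>\omega$, the exponential sample loss has infimum zero and no minimizer. Its logarithm is within $\log n$ of $\omega\Omega(\theta)-\min_j\theta^\top\pi_j$. Its minimizers over growing $\Omega$-balls therefore accumulate, after normalization, at maximum-margin classifiers, as in Rosset et al. (2004). We first locate the transition.

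**Theorem 6 (weak learning threshold).** *Let $\omega\ge0$, $G=G(\omega)$ and $\delta\in(0,1)$. There is an absolute constant $C'$ such that:*

*(i) if $n\le\delta e^{G}$, then $\gamma_n>\omega$ with probability at least $1-\delta$;*

*(ii) if $n\ge C'd\,(1+G)\,e^{G}\log(2/\delta)$, then $\gamma_n\le\omega$ with probability at least $1-\delta$.*

(Proof in Appendix, Subsection A.4) The dependence on $G$ is optimal at both ends. Take $d=1$, $\Omega=|\cdot|$, all $a_i=1$, and $\omega<1$. Then $\gamma_n\le\omega$ iff the empty rado is drawn, which takes about $2^m$ draws. This number equals $e^G$ at $\omega=0$, and has order $(1+G)e^G$ as $\omega\uparrow1$.

The factor $d$ cannot be dropped either. If the edge vectors are many copies of the basis vectors and equally many of their negatives, then $G=0$. Yet $d$ random rados are linearly independent with high probability, so that $\gamma_d>0$.

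We can now say what is fitted in each regime.

**Theorem 7 (subsampling is regularization).** *Fix $n\ge1$, $\omega\ge0$, $\delta\in(0,1)$ and an admissible $\psi$. Put*
$$
\Delta=\log\frac{2d\log(3n)}{\delta}.
$$
*With probability at least $1-\delta$, the following hold with absolute implied constants.*

*(i) If $\gamma_n\le\omega$, then every $\theta$ with $\ell_{\psi,n}(\theta)\le2\inf\ell_{\psi,n}$ has $r_\omega(\theta)=O(\Delta)$.*

*(ii) If $\gamma_n>0$, then every maximum-margin classifier $\hat\theta$ has $r_{\gamma_n}(\hat\theta)=O(\Delta)$. Moreover,*
$$
|G(\gamma_n)-\log n|=O(\Delta).
$$

(Proof in Appendix, Subsection A.5) The effective regularization parameter is thus $\max\{\omega,\gamma_n\}$. As rados are added, the maximum-margin classifier moves along the regularization path of logistic regression, and its position is given by $\log n$. Nothing is assumed about $m$, the size of the examples, or their conditioning.

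The regret also controls predictions. Let $\theta^*$ minimize $L_{\gamma_n}$, and let $P_{\theta,i}$ be the law of the label that the logistic model $\theta$ predicts at $x_i$. The Bregman divergence of $L_0$ is a sum of Kullback–Leibler divergences, so the optimality condition at $\theta^*$ gives
$$
\sum_i\mathrm{KL}(P_{\theta^*,i}\,\|\,P_{\theta,i})\le L_{\gamma_n}(\theta)-L_{\gamma_n}(\theta^*).
$$
Equality holds at $\theta=0$, because $\Omega$ is homogeneous. Hence the rescaled $\hat\theta$ is at total divergence $O(\Delta)$ from $\theta^*$, while the zero classifier is at $\log n+O(\Delta)$. For fixed $d$ and $\delta$, the ratio tends to zero as $n$ grows, uniformly over datasets.

When $n$ is polynomial in $m$ and $G(0)$ has order $m$, the learner stays near the start of the path, even with $\omega=0$. This suggests a reason for the very sparse classifiers reported by Nock (2015), where unregularized boosting on plain random rados keeps a single feature on the domains Smartphone, Magic and Hardware. It does not prove one, since Theorem 7 concerns optimizers and not the iterates of a particular algorithm.

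## 5 Conclusion

The logistic gain of a classifier determines its 0/1 rado loss up to a factor linear in the gain, and we have found the best slope. It follows that a wide class of rado losses lead to logistic regression, and that the number of sampled rados acts as a regularization parameter.

The additive constant in our proof of Theorem 3 is very large. We do not know whether $e^{-g}\le e\,p\log_2(1/p)$ holds for all $p\le1/2$.

## Appendix: Proofs

The quantities $p$ and $g$ depend only on the law of $z_I-t$. Complementing the indicator of each $i$ with $z_i<0$, and shifting $t$ accordingly, we may assume for the inequalities of A.1 and A.2 that
$$
z_I=\sum_iw_i\xi_i,\qquad w_i\ge0,
$$
where the $\xi_i$ are independent fair bits.

### A.1 Proof of Lemma 2

If $m=0$ or $t\le0$, then $e^{-g}=p$. So assume $m\ge1$ and $t>0$. We shall cut a long sequence with a small sum into pieces that each have probability at most $p$.

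**Step 1: a long sequence.** Fix $M\ge1$. Give each position $k\in[Mm]$ the *label* $j\in[m]$ with $j\equiv k\pmod m$, and put $X_k=w_j\zeta_k$, where the $\zeta_k$ are independent fair bits. Let $S_1,\dots,S_M$ be the sums over the consecutive blocks of length $m$. They are independent copies of $z_I$. Cramér's theorem, in the form valid for every threshold (Cerf & Petit, 2011), states that
$$
\lim_{M\to\infty}\mathbb P[S_1+\dots+S_M\le Mt]^{1/M}=\inf_{\lambda\ge0}\mathbb E\,e^{\lambda(t-S_1)}=e^{-g}.
$$

Let $E$ be the event that $S_1+\dots+S_b\le bt$ for every $b\le M$. We use the cycle argument of Spitzer (1956). If the total is at most $Mt$, rotate the blocks so as to start just after a maximum of the partial sums of $S_b-t$. The rotated sequence lies in $E$. Hence $\mathbb P[E]\ge\mathbb P[S_1+\dots+S_M\le Mt]/M$, and
$$
\lim_{M\to\infty}\mathbb P[E]^{1/M}=e^{-g}. \tag{4}
$$

**Step 2: a stack.** Start with a stack of $m$ dummy zeros, labelled $1,\dots,m$. A *window* is a set of $m$ consecutive entries of the stack. For $k=1,\dots,Mm$, push $X_k$, and then remove the top window if its sum exceeds $t$. A removal deletes a full period of labels, so every window carries each label once. On $E$, the following three facts hold by induction on $k$.

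(a) *No dummy is ever removed.* Suppose that $k$ lies in block $b$ and that $r\ge1$ removals have occurred up to and including step $k$. The removed entries sum to more than $rt$ and to at most $bt$. So $r\le b-1$, and the stack has height $m+k-rm\ge m+1$.

(b) *After each step, every window has sum at most $t$.* A push creates exactly one new window. If that window is removed, what remains is an initial segment of the previous stack.

(c) *If a window is removed at step $k$, then $\zeta_k=1$ and its other $m-1$ entries sum to at most $t$.* Those entries lay in a window of the previous stack, and all entries are nonnegative. The bound follows from (b), and it forces $X_k>0$.

**Step 3: a union bound.** Let $T\subseteq[Mm]$ be a set of removal times that occurs on $E$, so that $|T|<M$. The set $T$ alone determines how positions move through the stack. It therefore fixes a partition of $[Mm]$ into $|T|$ removed windows and $M-|T|$ consecutive windows left above the dummies.

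Each remaining window has sum at most $t$, an event of probability $p$. Each removed window satisfies the conclusion of (c). Flipping $\zeta_k$ maps that event into the event that the window has sum at most $t$, so its probability is at most $p$. The $M$ windows involve disjoint sets of bits. Hence the probability that $E$ holds with removal times $T$ is at most $p^M$. For $0<u\le1$, we obtain
$$
\mathbb P[E]\le p^M\sum_{r\le M}\binom{Mm}{r}\le p^M\,u^{-M}(1+u)^{Mm}.
$$
With (4), this gives $e^{-g}\le\kappa_mp$. Taking $u=1/m$ shows that $\kappa_m\le em$ for $m\ge1$, and $\kappa_0=1$. For $m\ge2$, the minimum is at $u=1/(m-1)$.

**Optimality.** For $z=(1,\dots,1)$ and $0<t<1$, we have $p=2^{-m}$ and $e^{-g}/p=\min_{0<u\le1}u^{-t}(1+u)^m$. This tends to $\kappa_m$ as $t\uparrow1$. ∎

### A.2 Proof of Theorem 3

We need a crude bound, obtained by the fourth moment method (Berger, 1997).

**Lemma 8.** *Let $\xi_i$ be independent Bernoulli variables with means $q_i\le1/2$, and let $w_i\ge0$. Then $W=\sum_iw_i(\xi_i-q_i)$ satisfies $\mathbb P[W\le0]\ge1/176$.*

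*Proof.* If $\sum_iq_i\le1/2$, all the $\xi_i$ vanish with probability at least $1/2$. Otherwise, sort the weights decreasingly and take the least $k$ with $\sum_{i\le k}q_i>1/2$. The variables $\xi_1,\dots,\xi_k$ all vanish with probability at least $(1-\sum_{i<k}q_i)(1-q_k)\ge1/4$. On that event, $W\le Y-w_k/2$, where $Y=\sum_{i>k}w_i(\xi_i-q_i)$ is independent of the event.

Let $v=\mathbb EY^2$. If $v\le w_k^2/8$, Chebyshev's inequality gives $\mathbb P[Y\le w_k/2]\ge1/2$. Otherwise $\mathbb EY^4\le3v^2+w_k^2v\le11v^2$, and Hölder's inequality gives $(\mathbb E|Y|)^2\ge v/11$. Since $\mathbb E|Y|=2\mathbb EY_-\le2\sqrt{v\,\mathbb P[Y<0]}$, we get $\mathbb P[Y<0]\ge1/44$. ∎

**Tilting.** If $t=0$, then $e^{-g}=p$. If $t\ge\frac12\sum_iw_i$, then $p\ge1/2$. In the remaining case, the infimum defining $g$ is attained at some $\lambda>0$. We rescale $(w,t)$ so that $\lambda=1$.

Put $q(w)=1/(1+e^w)$ and $q_i=q(w_i)\le1/2$. Stationarity gives $t=\sum_iw_iq_i$, and so
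$$
g=\sum_iD(w_i),\qquad D(w)=\log2-\log(1+e^{-w})-wq(w).
$$
We have $D(0)=0$, $D(\infty)=\log2$ and $D'(w)=wq(w)(1-q(w))$. Since $q(1-q)$ decreases on $[0,\infty)$,
$$
D(w)\ge\tfrac12w^2q(w)(1-q(w)). \tag{5}
$$

Let $\mathbb Q$ be the law under which the $\xi_i$ are independent with means $q_i$, and let $W=\sum_iw_i(\xi_i-q_i)$. Then $d\mathbb P/d\mathbb Q=e^{W-g}$. The quantity to bound from below is therefore
$$
R=p\,e^{g}=\mathbb E_{\mathbb Q}\big[e^W\mathbf 1_{W\le0}\big].
$$

**Heavy and light weights.** Choose $\eta\in(0,1)$ with $e^{1+\eta}/(1-\eta)^2\le e+\varepsilon$. Then choose $K\ge1$ with $D(K)\ge(1-\eta)\log2$. Let $J=\{i:w_i>K\}$, and write $W=U+V$, where $U$ collects the terms in $J$. Let $\sigma^2$ be the variance of $V$ under $\mathbb Q$. By the choice of $K$ and by (5),
$$
|J|\le\frac{g}{(1-\eta)\log2},\qquad\sigma^2\le2g. \tag{6}
$$
Define
$$
F(v)=\mathbb E_{\mathbb Q}\big[e^{U+v}\mathbf 1_{U+v\le0}\big],\qquad \Lambda^*(u)=\sup_{\alpha\in\mathbb R}\big\{\alpha u-\log\mathbb E_{\mathbb Q}e^{\alpha U}\big\}.
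$$
By independence, $R=\mathbb E_{\mathbb Q}F(V)$. On the coordinates in $J$, we have $d\mathbb P/d\mathbb Q=e^{U-g_J}$, where $g_J=\sum_{i\in J}D(w_i)$. Applying Lemma 2 to these coordinates alone gives, for every real $v$,
$$
\begin{aligned}
F(v)&=e^{v+g_J}\,\mathbb P[U+v\le0]\\
&\ge\frac{e^{v+g_J}}{1+e|J|}\inf_{\lambda\ge0}\mathbb E_{\mathbb P}\,e^{-\lambda(U+v)}\\
&=\frac{\inf_{\lambda\ge0}\mathbb E_{\mathbb Q}\,e^{(1-\lambda)(U+v)}}{1+e|J|}\ \ge\ \frac{e^{-\Lambda^*(-v)}}{1+e|J|}.
\end{aligned} \tag{7}
$$

Set $s=\sigma/\sqrt\eta$. We distinguish whether or not the heavy part can absorb a fluctuation of size $s$ at little cost.

**Case 1: $\Lambda^*(s)\le\eta$ and $\Lambda^*(-s)\le\eta$.** This includes $\sigma=0$. By convexity, $\Lambda^*\le\eta$ on $[-s,s]$. Chebyshev's inequality gives $\mathbb Q[|V|\le s]\ge1-\eta$. By (7) and (6),
$$
\frac1R\le\frac{e^\eta}{1-\eta}\,(1+e|J|)\le(e+\varepsilon)\frac{g}{\log2}+\frac{e^\eta}{1-\eta}.
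$$

**Case 2: $\Lambda^*(s)>\eta$ or $\Lambda^*(-s)>\eta$.** For $U'=U$ or $U'=-U$, there is then an $\alpha$ with
$$
\alpha s-\log\mathbb E_{\mathbb Q}e^{\alpha U'}>\eta .
$$
The logarithm is nonnegative by Jensen's inequality, so $\alpha>\eta/s$. Markov's inequality gives $\mathbb Q[U'\ge s+y]\le e^{-\alpha y}$ for $y\ge0$. As $U'$ is centered,
$$
\mathbb E_{\mathbb Q}|U|=2\,\mathbb E_{\mathbb Q}U'_+\le2(s+1/\alpha)\le A\sigma,\qquad A=\frac{2(1+1/\eta)}{\sqrt\eta}. \tag{8}
$$
Let $\varphi$ be the standard normal density, and put $h=3K/\varphi(2A+1)$. Both $A$ and $h$ depend only on $\varepsilon$.

*Suppose first that $\sigma\ge h$.* By the Berry–Esseen theorem, the Kolmogorov distance from $V/\sigma$ to a standard normal variable is at most $\sigma^{-3}$ times the sum of the third absolute moments of the terms of $V$ (Shevtsova, 2010). These terms are bounded by $K$, so the distance is at most $K/\sigma$. For $|u|\le2A\sigma$, it follows that
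$$
\mathbb Q[-h<u+V\le0]\ge\frac{h\,\varphi(2A+1)-2K}{\sigma}=\frac K\sigma .
$$
By (8), $\mathbb Q[|U|\le2A\sigma]\ge1/2$. Thus $R\ge e^{-h}/(2\sigma)$, and (6) yields
$$
1/R\le2e^h\sqrt{2g}\le g+2e^{2h}.
$$

*Suppose now that $\sigma<h$.* By (8), $\mathbb E_{\mathbb Q}|W|\le(A+1)h$. Put $H=352(A+1)h$. Lemma 8 and Markov's inequality give $\mathbb Q[-H\le W\le0]\ge1/352$, so $1/R\le352\,e^H$.

The required bound on $1/R$ holds in every case.

**Optimality.** We return to signed margins, with $t=0$. Let $z$ consist of one entry $-1$, of $k$ entries $\tau$, and of $k$ entries $1+\tau$, where $0<\tau<1/k$. The subsets with nonpositive sum are the empty set and the $2^k$ sets formed by the entry $-1$ and some entries $\tau$. So $p=2^{-k-1}(1+2^{-k})$.

Since $\mathbb E\,e^{-\lambda z_I}\ge2^{-m}e^\lambda$, the optimal $\lambda$ stays bounded as $\tau\downarrow0$. Therefore
$$
e^{-g}\to\min_{\lambda\ge0}\frac{1+e^\lambda}{2}\Big(\frac{1+e^{-\lambda}}2\Big)^k=2^{-k-1}\kappa_{k+1}.
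$$
The limiting ratio $e^{-g}/p$ is $(e+o(1))k$ as $k\to\infty$, while $g/\log2\le\log_2(1/p)\le k+1$. ∎

### A.3 Proof of Corollary 5

By admissibility and (1), $\ell_\psi(\theta/c)\le2^{-m}e^{L_\omega(\theta)}$. Hence $\inf\ell_\psi\le e^{-G}$. Since $g_\omega(\theta)\le G$, inequality (2) gives, for every $\theta$,
$$
e^{-G+r_\omega(\theta)}=e^{-g_\omega(\theta)}\le C(1+G)\,p_\omega(\theta)\le C(1+G)\,\ell_\psi(\theta).
$$
This proves the lower bound on $\inf\ell_\psi$ and the regret bound. It also shows that $e^{-G}\le C(1+G)\min_\theta p_\omega(\theta)$. The last claim follows, because $p_\omega(\theta^*)\le e^{-G}$. ∎

### A.4 Proof of Theorem 6

For (i), we show that
$$
\mathbb P[\gamma_n\le\omega]\le n\,e^{-G(\omega)}. \tag{9}
$$
We may assume $G>0$. The function $p_\omega$ takes finitely many values, so Corollary 5 provides $\theta$ with $p_\omega(\theta)\le e^{-G}<1$. In particular, $\theta\ne0$. If $\gamma_n\le\omega$, then some $j$ has $\theta^\top\pi_j\le\omega\Omega(\theta)$. A union bound gives (9).

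For (ii), identity (1) and Sion's minimax theorem give
$$
-G=\inf_\theta\max_{\Omega^\star(x)\le\omega}\big\{\theta^\top x+\log\mathbb E\,e^{-\theta^\top\pi}\big\}=\max_{\Omega^\star(x)\le\omega}\inf_\theta\big\{\theta^\top x+\log\mathbb E\,e^{-\theta^\top\pi}\big\}.
$$
Let $x^*$ attain the last maximum. For every $\theta$, the margins $z_i=\theta^\top a_i$ with threshold $t=\theta^\top x^*$ have gain at most $G$. By (2), every closed halfspace containing $x^*$ has probability at least $\alpha=e^{-G}/(C(1+G))$.

We use the following theorem of Hayakawa et al. (2023), valid for any law on $\mathbb R^d$. If every closed halfspace containing $x$ has probability at least $\alpha>0$, then for some $N\le(3d+1)/\alpha$, the convex hull of $N$ independent draws contains $x$ with probability at least $1/2$.

If $C'$ is large enough, our sample contains $\lceil\log_2(1/\delta)\rceil$ disjoint batches of size $N$. Its convex hull then contains $x^*$ with probability at least $1-\delta$. In that case, (3) gives $\gamma_n\le\omega$. ∎

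### A.5 Proof of Theorem 7

We use (2) in the following form, for $B\ge1$ and $s\ge0$:
$$
p\le Be^{-s}\quad\Longrightarrow\quad g\ge s-\log\big(BC(1+s)\big). \tag{10}
$$
This is trivial if $g\ge s$. Otherwise, $e^{-g}\le C(1+s)Be^{-s}$.

We next define three events, each of probability at least $1-\delta/3$.

*First event.* Let $\mathbb P_n$ be the empirical law of the sample. The relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) concerns a class of sets with growth function $\mathcal S$. It states that, with probability at least $1-\delta'$, every set $H$ in the class satisfies
$$
\mathbb P(H)-\mathbb P_n(H)\le2\sqrt{\mathbb P(H)\log\big(4\mathcal S(2n)/\delta'\big)/n}.
$$
For halfspaces, $\mathcal S(2n)\le(2n+1)^{d+1}$. Taking $\delta'=\delta/3$ and using $2\sqrt{ab}\le a/2+2b$, we get for every halfspace $H$, including $\mathbb R^d$ itself,
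$$
\mathbb P(H)\le2\,\mathbb P_n(H)+\beta/n,\qquad\beta=4(d+1)\log(2n+1)+4\log(12/\delta). \tag{11}
$$
Note that $\log\beta=O(\Delta)$.

*Second event.* This is
$$
G(\gamma_n)\le\log(3n/\delta). \tag{12}
$$
The margin $\gamma_n$ takes finitely many values. If some of them violate (12), let $\omega_0$ be the largest. By (9), the probability that (12) fails is at most $\mathbb P[\gamma_n\le\omega_0]\le ne^{-G(\omega_0)}<\delta/3$.

*Third event.* By Corollary 5, $\mathbb E\inf\ell_{\psi,n}\le\inf\ell_\psi\le e^{-G(\omega)}$. Markov's inequality gives the event
$$
\inf\ell_{\psi,n}\le3e^{-G(\omega)}/\delta. \tag{13}
$$

Assume from now on that (11), (12) and (13) all hold.

**Part (i).** Let $\gamma_n\le\omega$ and $G=G(\omega)$. By monotonicity and (12), $G\le\log(3n/\delta)$, that is, $1/n\le3e^{-G}/\delta$. Let $\theta$ be as in the statement, and let $H=\{x:\theta^\top x\le\omega\Omega(\theta)\}$. By (13), $\mathbb P_n(H)\le\ell_{\psi,n}(\theta)\le6e^{-G}/\delta$. Then (11) gives
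$$
p_\omega(\theta)\le(12+3\beta)\,e^{-G}/\delta .
$$
By (10), $r_\omega(\theta)\le\log\big(C(1+G)(12+3\beta)/\delta\big)=O(\Delta)$.

**Part (ii).** Let $\gamma_n>0$, so that $\Omega(\hat\theta)=1$. For $0\le\omega'<\gamma_n$, the halfspace $\{x:\hat\theta^\top x\le\omega'\}$ contains no sampled rado. By (11), $p_{\omega'}(\hat\theta)\le\beta/n$. By (10),
$$
g_{\omega'}(\hat\theta)\ge\log n-\log\big(\beta C(1+\log n)\big).
$$
The map $\omega'\mapsto g_{\omega'}(\hat\theta)$ is a supremum of affine functions and is finite on $[0,\infty)$. It is therefore continuous at $\gamma_n>0$. Letting $\omega'\uparrow\gamma_n$ and using (12), we obtain
$$
\log n-\log\big(\beta C(1+\log n)\big)\le g_{\gamma_n}(\hat\theta)\le G(\gamma_n)\le\log n+\log(3/\delta).
$$
Both ends equal $\log n+O(\Delta)$, which proves both claims. ∎
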